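\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\par\noindent{\it Step #1:\quad}}

\begin{document}
\title{Classification of Exponential Families of Hidden Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An exponential family for hidden and observed variables usually ceases to be exponential when the hidden variables are summed out. We determine which families of observed processes are exponential. If the log-likelihood of a family of hidden Markov processes has exponential form up to $o_P(\sqrt n)$, then the family has one finite hidden presentation in which the sum of the generator along a path depends only on the observed word and the two end states. This holds for flat and for analytically curved families, with no positivity assumption and no bound on the number of hidden states. The same structure characterizes the analytic models that have an approximately sufficient statistic of $O(\log n)$ bits. For positive models with at most $d$ states, we prove a sharp finite version: $d+1$ processes on one $e$-geodesic already force the statistic to be a sliding window sum.
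\end{abstract}

\section{Introduction}
The information geometry of Markov processes rests on exponential families of transition matrices, formulated by Nakagawa and Kanaya \cite{NK} and Nagaoka \cite{N}. In such a family, the sum of the generator along the trajectory is sufficient up to boundary terms, and its sample mean is asymptotically efficient \cite{HW}. For Markov sources, Takeuchi and Nagaoka \cite{TN} showed that this notion agrees with the asymptotic notion defined through the likelihood.

Hayashi \cite{H} carried the construction over to hidden Markov processes by means of $\cY$-indexed transition matrices. That paper studies which generators are invisible from the observations, a local form of the equivalence problem of Ito, Amari and Kobayashi \cite{IAK}. However, its families are exponential for the joint process of hidden and observed variables, and the observer generally cannot compute the sum of the generator. This leaves the question of which families are exponential for the observed process itself. The question also appears in \cite{Sh}.

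There are two difficulties. First, the sufficient statistic is an arbitrary function of the whole observed word, and nothing says that a finite machine computes it. Second, because of the equivalence problem, the hidden systems of different members need not be related. Hence, a common hidden system has to be built from the likelihoods.

In this paper, we carry out this construction for all irreducible finite hidden Markov processes. The resulting families are those of \cite{H} whose generators satisfy a combinatorial condition, which we call path independence. The construction also gives a theorem of Pitman--Koopman--Darmois type, which identifies the analytic hidden Markov models that have polynomially many approximate types.

Section \ref{s2} states the results, and Subsection \ref{s2-5} describes the rest of the paper.

\section{Summary of obtained results}\label{s2}
\subsection{Finite-state families}
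Let $\cY$ be an alphabet with $d_Y$ letters. A {\it $\cY$-indexed transition matrix} \cite{H} is a collection $W=(W_y)_{y\in\cY}$ of non-negative matrices on a finite set whose sum is stochastic. We always assume that the sum is irreducible, and denote its stationary distribution by $\pi$. We transpose the convention of \cite{H}, so that $W_y(x,x')$ is the probability of moving from $x$ to $x'$ and emitting $y$. For a word $w=y_1\cdots y_n$, put
\[
W_w:=W_{y_1}\cdots W_{y_n},\qquad P_W(w):=\pi W_w\one .
\]
We call $P_W$ a {\it hidden Markov process}, $W$ a {\it presentation} of it, and $\{w\mid W_w\ne0\}$ its {\it language}. A {\it path} is a sequence of consecutive transitions of positive probability, and its {\it label} is the emitted word. The symbol $\asymp$ means equality up to a positive factor bounded above and below independently of the word.

A generator $g(x,y,x')\in\bR^l$ defines the exponential family of \cite{H},
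\[
W_{\theta,y}(x,x'):=e^{\theta\cdot g(x,y,x')-\phi(\theta)}\,W_y(x,x')\,r_\theta(x')/r_\theta(x),
\]
where $e^{\phi(\theta)}$ and $r_\theta$ are the Perron--Frobenius eigenvalue and eigenvector that make the sum stochastic. We call $g$ {\it path-independent} when all paths from $x$ to $x'$ with label $w$ have the same $g$-sum $G(x,w,x')$, for all $x,w,x'$. In this case, we call $\{P_{W_\theta}\}_{\theta\in\bR^l}$ a {\it finite-state family}. It satisfies
\begin{equation}\label{fs}
P_{W_\theta}(w)\asymp e^{-|w|\phi(\theta)}\sum_{x,x'}W_w(x,x')e^{\theta\cdot G(x,w,x')}.
\end{equation}
For example, every generator is path-independent when the state and the emitted letter determine the next state. This covers Markov chains of any order. Another example is an arbitrary hidden Markov process tilted by a function of its last few letters, which are stored in the state.

\subsection{Exponential families of observed processes}
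Let $\Theta\subset\bR^l$ be any set containing $0$, and let $P_\theta$, $\theta\in\Theta$, be hidden Markov processes with a common language. We call the family {\it asymptotically exponential} when there are functions $F_n$ and $\psi_n$ such that, for each fixed $\theta\in\Theta$,
\begin{equation}\label{exp}
\log\frac{P_\theta(Y^n)}{P_0(Y^n)}=\theta\cdot F_n(Y^n)-\psi_n(\theta)+o_P(\sqrt n)\qquad\hbox{under }P_0.
\end{equation}
We assume neither continuity in $\theta$ nor a bound on the number of states. The error cannot be relaxed to $O_P(\sqrt n)$, since every family would then qualify with $F_n=0$ by Lemma \ref{Lclt}. Our main result is the following.

\begin{theorem}\label{T1}
Let $\{P_\theta\}_{\theta\in\Theta}$ be asymptotically exponential.
\begin{description}
\item[(a)] It is contained in a countable union of finite-state families.
\item[(b)] Assume that $\Theta$ contains a real-analytic image of an open ball that lies in no affine hyperplane. Then there are one $\cY$-indexed transition matrix $W$ and one path-independent generator $g$ such that $P_\theta=P_{W_\theta}$ for every $\theta\in\Theta$.
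\end{description}
\end{theorem}

Part (b) applies to every $\Theta$ with an interior point, and also to curved families. Thus, a curved exponential family of hidden Markov processes extends to a flat family defined on all of $\bR^l$ with a fixed hidden system. Near an interior point, we have an exact converse.

\begin{theorem}\label{T2}
Let $\{P_\theta\}$ be hidden Markov processes with a common language, indexed by a neighborhood of $0$. The following conditions, each required on some neighborhood of $0$, are equivalent.
\begin{description}
\item[(A1)] The relation \eqref{exp} holds.
\item[(A2)] The relation \eqref{exp} holds with $\psi_n=n\phi$ for some $\phi$ and with error $O_P(1)$.
\item[(A3)] We have $P_\theta=P_{W_\theta}$ for a path-independent generator $g$, and the sum $G_n:=\sum_{t=1}^ng(X_{t-1},Y_t,X_t)$ equals a function of $Y^n$ up to $O_P(1)$ under $W$.
\end{description}
\end{theorem}

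That is, the observed family is exponential exactly when it has an exponential presentation whose complete-data statistic can be read from the observations.

\subsection{Sufficient statistics}
Let $\cM$ be a set of hidden Markov processes with a common language $\cL$. A {\it short sufficient statistic} is a sequence of maps $S_n$ on $\cL\cap\cY^n$, with $O(n^K)$ values for some $K$, such that for all $P,Q\in\cM$,
\[
S_n(w)=S_n(w')\ \Longrightarrow\ \Big|\log\frac{P(w)}{Q(w)}-\log\frac{P(w')}{Q(w')}\Big|\le C_{P,Q},
\]
where $C_{P,Q}$ does not depend on $n$. The level sets of $S_n$ play the role of type classes.

\begin{theorem}\label{T3}
If $\cM$ has a short sufficient statistic, it is contained in a countable union of finite-state families. Further, let $\cM=\{P_{W^s}\}_s$, where $W^s$ is real-analytic on a connected open set and its zero pattern does not depend on $s$. Then the following conditions are equivalent.
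\begin{description}
\item[(B1)] $\cM$ has a short sufficient statistic.
\item[(B2)] $\cM$ is contained in one finite-state family.
\end{description}
\end{theorem}

\subsection{Positive case}
A presentation is {\it positive} when all entries of all $W_y$ are positive. Two processes $P,Q$ of full support are {\it window-equivalent} when, for some $N$ and some function $g$,
\[
\log\frac{Q(y_1\cdots y_n)}{P(y_1\cdots y_n)}=\sum_{t=1}^{n-N}g(y_t,\ldots,y_{t+N})+O(1)
\]
uniformly in the word.

\begin{theorem}\label{T4}
Let $\{P_\theta\}_{\theta\in\Theta}$, $\Theta\subset\bR^l$, be asymptotically exponential, and let each member have a positive presentation with at most $d$ states. Then the members fall into at most $d^l$ window-equivalence classes. If $l=1$ and $|\Theta|\ge d+1$, all members are window-equivalent. For $d,d_Y\ge2$, the number $d+1$ cannot be replaced by $d$.
\end{theorem}

\subsection{Outline of remaining parts}\label{s2-5}
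Section \ref{s3} converts statistical relations into exact relations among Perron--Frobenius eigenvalues. Section \ref{s4} builds a generator from such relations. Section \ref{s5} proves Theorems \ref{T1}--\ref{T3}. Section \ref{s6} treats the positive case, and Section \ref{s7} gives examples. Two lemmas are proved in the appendices.

\section{Block structure of hidden Markov processes}\label{s3}
\subsection{Markers and blocks}
Fix the language $\cL$. A morphism $h$ from the set of words $\cY^*$ onto a finite monoid {\it covers} $W$ when $W$ has language $\cL$ and $h(w)$ determines the zero pattern of $W_w$. A morphism $h'$ {\it refines} $h$ when $h'(w)$ determines $h(w)$. Zero patterns multiply as Boolean matrices, so finitely many presentations can always be covered by one morphism.

Let $h$ cover at least one presentation, and let $z\in\cL$ be non-empty. We call $(h,z)$ a {\it marker} when $e:=h(z)$ is idempotent and some power of $h(zuz)$ equals $e$ whenever $zuz\in\cL$. Its semigroup is
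\[
\Gamma:=\{\gamma\in\cY^*\mid \gamma\hbox{ begins and ends with }z,\ h(\gamma)=e\}.
\]
A marker $(h',z')$ {\it refines} $(h,z)$ when $h'$ refines $h$ and $z'\in\Gamma$. Its semigroup $\Gamma'$ is then contained in $\Gamma$.

\begin{lemma}\label{Lmark}
Every $h$ covering a presentation belongs to a marker. If $(h,z)$ is a marker and $h'$ refines $h$, some marker $(h',z')$ refines $(h,z)$.
\end{lemma}
\begin{proof}
Let $S=h(\cY^*)$, and choose $w\in\cL$ minimizing $|Sh(w)S|$. By irreducibility, $w$ occurs in the label of a loop. Let $z$ be a power of this label such that $e=h(z)$ is idempotent. If $zuz\in\cL$, minimality shows that $h(zuz)$ and $e$ generate the same ideal. Hence $e=\sigma h(zuz)\sigma'$ with $\sigma,\sigma'\in eSe$. So $h(zuz)$ is invertible in the finite monoid $eSe$, and one of its powers is $e$.

For the second claim, $z$ labels a loop because the zero pattern of $W_z$ is idempotent and non-zero. Repeat the construction for $h'$ with a loop whose label has the form $zuz$. Then $h(z')$ is idempotent and has a power equal to $e$, so $z'\in\Gamma$.
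\end{proof}

\begin{lemma}\label{Lblock}
Let $(h,z)$ be a marker covering $W$. There are sets of states $I_i,J_i$ and states $c_i\in I_i\cap J_i$, $1\le i\le k$, such that the sets $I_i\cup J_i$ are disjoint and $W_z$ has support $\bigcup_iI_i\times J_i$. If $zuz\in\cL$, then $W_{zuz}$ has support $\bigcup_iI_i\times J_{\sigma(i)}$ for a permutation $\sigma$.
\end{lemma}
\begin{proof}
\step1 The support $E$ of $W_z$ is a relation with $EE=E$. It is a preorder on $\{x\mid xEx\}$. Choose representatives $c_i$ of its classes, and order the indices by $i\preceq j$ when $c_iEc_j$. Put $I_i=\{x\mid xEc_i\}$ and $J_i=\{x\mid c_iEx\}$. Since $E=E^n$ and a long $E$-chain repeats a state, $E=\bigcup_iI_i\times J_i$.

\step2 The support $R$ of $W_{zuz}\neq0$ satisfies $ER=RE=R$, and a power of $R$ equals $E$. By Step 1, $R$ is the union of the $I_i\times J_j$ with $c_iRc_j$, and restriction to $\{c_i\}$ respects composition of such relations. So the map $A\mapsto\{j\mid c_iRc_j\hbox{ for some }i\in A\}$ on upward closed sets preserves unions and has a power equal to the identity. It is therefore a lattice automorphism and permutes the principal upward closed sets. That is, there is an order automorphism $\sigma$ such that $c_iRc_j$ holds exactly when $\sigma(i)\preceq j$.

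\step3 Fix a maximal $i$. For every $j$, irreducibility gives $u$ with $c_iRc_j$. Then $j=\sigma(i)$, so $j$ is maximal. Thus the order is trivial, which gives the form of $R$ and $J_i\cap I_j=\emptyset$ for $i\ne j$. If $x\in I_i\cap I_j$, let $u$ label a path from $c_1$ to $x$. Then $c_1Rc_i$ and $c_1Rc_j$, so $i=j$. The sets $J_i$ are treated symmetrically.
\end{proof}

We call $b=(W,i)$ a {\it block}, and write $I_b,J_b,c_b$. For $\gamma\in\Gamma$, the matrix $W_\gamma$ is the direct sum of its blocks. Let $\Lambda_b(\gamma)$ be the logarithm of the spectral radius of block $b$. Refining the marker changes neither the blocks nor these values.

Since $\gamma$ begins and ends with $z$, the rows, and also the columns, of $W_\gamma$ on $I_b\times J_b$ are entrywise comparable, uniformly in $\gamma$. Hence all these entries are $\asymp e^{\Lambda_b(\gamma)}$, and
\begin{gather}
W_\gamma(c_b,c_b)\asymp e^{\Lambda_b(\gamma)},\qquad
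\log P_W(\gamma)=\max_b\Lambda_b(\gamma)+O(1),\label{cmp}\\
\Lambda_b(\gamma\gamma')=\Lambda_b(\gamma)+\Lambda_b(\gamma')+O(1),\qquad
\Lambda_b(\gamma^k)=k\Lambda_b(\gamma).\label{add}
\end{gather}

\subsection{Regeneration}\label{s3-2}
Let the language of $W$ be contained in $\cL$, and let $z$ label a loop at a state $c$. Start the chain at $c$. Call a time $t\ge|z|$ {\it good} when $X_t=c$, $Y^t$ ends with $z$, and $h(zY^t)=e$. At each good time, stop with probability $1/2$, and then restart the procedure. This cuts the output into independent and identically distributed {\it pieces} $\beta_1,\beta_2,\ldots$ with $z\beta_1\cdots\beta_N\in\Gamma$. Every $\gamma\in\Gamma$ that labels a loop at $c$ is a possible piece.

The length of a piece has an exponential tail. Indeed, after any output $u$, we can return to $c$ with some output $u'$, emit $z$, and repeat $uu'z$ until the image under $h$ is $e$. The continuation can be chosen to depend only on the current state and $h(zu)$, so its length is bounded.

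\begin{lemma}\label{Lid}
Let the languages of $W,W'$ be contained in $\cL$. If $W_\gamma(c,c)\asymp e^{\lambda|\gamma|}W'_\gamma(c',c')>0$ on $\Gamma$ for some $c,c',\lambda$, then $P_W=P_{W'}$.
\end{lemma}
\begin{proof}
The sum of $W_\gamma(c,c)$ over $\gamma\in\Gamma\cap\cY^n$ is at most $1$. It has positive upper limit, because the ends of the pieces have positive density. The same holds for $W'$, so $\lambda=0$. Hence $\sum_{w\in\cY^n}\min(P_W(w),P_{W'}(w))$ does not tend to $0$. For distinct stationary ergodic processes, it tends to $0$ by the ergodic theorem.
\end{proof}

Now let the marker cover finitely many presentations, including $W^0$. Run the stationary chain of $W^0$, and let $c$ be the state $c_{b_0}$ of its first block $b_0$. Let $v$ be the output until the chain first completes a loop labeled $z$ at $c$. Cut the subsequent output into pieces. For $n\geq|v|$, this gives
\[
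Y^n=v\,\beta_1\cdots\beta_{N(n)}\,v',
\]
where $v'$ is an unfinished piece. For a block $b$ of a presentation $W$ in the list, put
\[
L_b(n):=\log\one_{J_b}W_{\beta_1\cdots\beta_{N(n)}}\one,
\]
where $\one_J$ is the indicator row vector of $J$.

\begin{lemma}\label{Lclt}
\begin{description}
\item[(i)] We have $\log P_W(Y^n)=\max_bL_b(n)+O_P(1)$, where $b$ runs over the blocks of $W$. For $W^0$, this equals $L_{b_0}(n)+O_P(1)$.
\item[(ii)] For suitable constants $\lambda_b$, the variables $(L_b(n)-n\lambda_b)/\sqrt n$ converge jointly in law to a centered Gaussian vector $(Z_b)$. The constants and the law do not change when the list is enlarged and the marker is refined.
\item[(iii)] If $\sum_bt_bZ_b=0$ almost surely, then $\sum_bt_b(L_b(n)-n\lambda_b)=O_P(1)$, and $\sum_bt_b(\Lambda_b(\gamma)-\lambda_b|\gamma|)=0$ for all $\gamma\in\Gamma$.
\end{description}
\end{lemma}

Lemma \ref{Lclt} is proved in Appendix \ref{A1}. We call a block of $W$ {\it active} when its $\lambda_b$ is the largest among the blocks of $W$. After centering and division by $\sqrt n$, $\log P_W(Y^n)$ converges to the maximum of the active $Z_b$. By (i), $b_0$ is active, and $Z_b\le Z_{b_0}$ for every active block $b$ of $W^0$. Since both variables are centered,
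\begin{equation}\label{tie}
Z_b=Z_{b_0}\quad\hbox{for every active block $b$ of }W^0.
\end{equation}

\begin{remark}
Lemma \ref{Lblock} is a matrix form of the transition classes of symbolic dynamics \cite{AQ,AHJ}. Lemma \ref{Lid} is close to the fact that spectral radii determine a matrix equilibrium state \cite[Theorem 9]{M}. We included proofs because we need both statements relative to an arbitrary finite monoid.
\end{remark}

\section{Construction of path-independent generators}\label{s4}
\subsection{Functions of bounded rank}
In this subsection, $\theta(s)$ is a real-analytic map from an open ball $\Omega$ to $\bR^l$. We assume that its image spans $\bR^l$ and that $\theta(s_0)=0$ for some $s_0$. The following lemma is proved in Appendix \ref{A2}.

\begin{lemma}\label{Lunit}
Given non-zero analytic functions $\alpha_1,\ldots,\alpha_k$ on $\Omega$, there is a finite set $\Delta\subset\bR^l$ with the following property. If $\sum_jt_j\alpha_j(s)e^{\theta(s)\cdot\delta_j}$ vanishes identically, with $t_j\in\bR\setminus\{0\}$ and $\delta_j\in\bR^l$, then $\delta_i-\delta_j\in\Delta$ for some $i\ne j$.
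\end{lemma}

The {\it rank} of a function $H$ on $\cY^*$ is the rank of the matrix $(H(vw))_{v,w}$.

\begin{lemma}\label{Lcore}
Let $\cR\subset\cY^*$ be a union of fibers of a morphism $h$ to a finite monoid. Let $p$ be a real function with support $\cR$, and let $f:\cR\to\bR^l$. Assume that $H_s(u):=p(u)e^{\theta(s)\cdot f(u)}$, extended by $0$, has rank at most $D$ for all $s\in\Omega$. Then there are a refinement $h'$ of $h$ and a function $g$ such that, uniformly for $y_1\cdots y_n\in\cR$,
\begin{equation}\label{bim}
f(y_1\cdots y_n)=\sum_{t=1}^ng\big(h'(y_1\cdots y_{t-1}),\,y_t,\,h'(y_{t+1}\cdots y_n)\big)+O(1).
\end{equation}
\end{lemma}
\begin{proof}
\step1 We construct states for the past. Let $\mathbb K$ be the fraction field of the analytic functions on $\Omega$, and regard $H(u)$ as an element of $\mathbb K$. All minors of size $D+1$ vanish, so $H$ has finite rank over $\mathbb K$. So has $p=H_{s_0}$. Hence the functions $v\mapsto H(vw)$ and $v\mapsto p(vw)$, $w\in\cY^*$, and the indicators of the fibers of $h$ span a $\mathbb K$-space $\mathcal U$ of finite dimension $D'$.

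Declare the common zero sets of polynomials in elements of $\mathcal U$ to be closed. This topology on $\cY^*$ is Noetherian by Hilbert's basis theorem. Each map $v\mapsto vy$ is continuous, because composition with it preserves $\mathcal U$. Let $C_a$ be the finitely many irreducible components of $\cY^*$. Choose $\tau(a,y)$ with $C_ay\subset C_{\tau(a,y)}$, and choose $a_0$ such that $C_{a_0}$ contains the empty word. The fibers of $h$ are closed, so $h$ is constant on $C_a$. Thus $\cR_a:=\{w\mid vw\in\cR\}$ is the same for all $v\in C_a$.

\step2 For $w,w'\in\cR_a$, write $w\sim_aw'$ when $f(vw)-f(vw')$ is constant in $v\in C_a$. We show that there are at most $D'$ classes. Any $D'+1$ words $w_j\in\cR_a$ satisfy a non-trivial relation $\sum_j\alpha_jH(vw_j)=0$ for all $v$, with analytic $\alpha_j$. Discard the terms with $\alpha_j=0$. By Lemma \ref{Lunit}, each $v\in C_a$ satisfies one of the finitely many conditions
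\[
f(vw_i)-f(vw_j)=\delta,\qquad i\ne j,\quad\delta\in\Delta .
\]
On $C_a$, this condition is equivalent to $H(vw_i)p(vw_j)=e^{\theta\cdot\delta}H(vw_j)p(vw_i)$, so it is closed. Since $C_a$ is irreducible, one of the conditions holds on all of $C_a$. Hence $w_i\sim_aw_j$.

\step3 We construct states for the future. Write $w\equiv w'$ when, for every $a$, either $w\sim_aw'$ or neither word is in $\cR_a$. There are finitely many classes. The inclusion $C_ay\subset C_{\tau(a,y)}$ shows that $w\equiv w'$ implies $yw\equiv yw'$.

Fix a representative $\overline w$ of the class of $w$. For $w\in\cR_a$, let $\Phi_a(w)$ be the constant value of $f(vw)-f(v\overline w)$ on $C_a$. For $yw\in\cR_a$ and a fixed $v\in C_a$,
\[
\Phi_a(yw)-\Phi_{\tau(a,y)}(w)=f(vy\overline w)-f(v\,\overline{yw}).
\]
The right side depends only on $a$, $y$ and the class of $w$. For $u\in\cR$, we have $f(u)=f(\overline u)+\Phi_{a_0}(u)$. Telescoping along $u$ leaves boundary terms with finitely many values. This proves \eqref{bim}, where $h'(u)$ records $h(u)$, the action of $u$ on the indices $a$, and its left action on the classes of $\equiv$.
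\end{proof}

\begin{remark}
Combining irreducible components with unit equations to obtain an unambiguous automaton is the strategy of Bell and Smertnig \cite{BS}. Their theorem concerns series whose non-zero coefficients lie in a finitely generated group. Here the factor $p$ is an arbitrary function of finite rank, and no finite generation is assumed. The two-sided machine in Step 3 is a bimachine, as in \cite{RS}.
\end{remark}

\subsection{From blocks to generators}
Fix a marker. We call $f:\Gamma\to\bR^l$ {\it realizable} when there are a refined marker with semigroup $\Gamma'$, and a finite graph with edge labels in $\cY$, edge weights in $\bR^l$ and a vertex $q$, with two properties. First, a path is determined by its label and its end vertices. Second, every $\gamma\in\Gamma'$ labels a loop at $q$ of total weight $f(\gamma)$.

\begin{proposition}\label{P1}
Let $b_*$ and $b_\theta$, $\theta\in T\subset\bR^l$, be blocks of presentations with a bounded number of states. Assume that, for some $f$ and some constants $\mu_\theta$,
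\begin{equation}\label{rel}
\Lambda_{b_\theta}(\gamma)=\Lambda_{b_*}(\gamma)+\theta\cdot f(\gamma)+\mu_\theta|\gamma|\qquad(\gamma\in\Gamma).
\end{equation}
Then $T$ is covered by countably many affine subspaces $\theta_k+V_k$, with $\theta_k\in T$, such that the orthogonal projection of $f$ to each $V_k$ is realizable.
\end{proposition}
\begin{proof}
\step1 We may assume that $T$ spans $\bR^l$. Put $\cR=\{u\mid h(zuz)=e\}$, which contains $\Gamma$. Let $W^\theta$ be the presentation of $b_\theta$, and put $U^\theta_y=e^{-\mu_\theta}W^\theta_y$. Let $B$ be the block $b_\theta$ of $U_z^\theta$, extended by zero, and let $\rho$ be its spectral radius. By the Perron--Frobenius theorem, $(B/\rho)^k\to r\ell$, where the column vector $r$ has support $I_{b_\theta}$, the row vector $\ell$ has support $J_{b_\theta}$, and $\ell r=1$.

For $u\in\cR$, the same block of $U^\theta_{z^kuz^k}$ is $B^kU_u^\theta B^k$. Hence $p_\theta(u):=\ell U_u^\theta r$ is positive and
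\begin{equation}\label{lim}
\log p_\theta(u)=\lim_{k\to\infty}\big(\Lambda_{b_\theta}(z^kuz^k)-2k\Lambda_{b_\theta}(z)\big)-\mu_\theta|u|.
\end{equation}
Define $p_*$ in the same way with $\mu_*=0$. By \eqref{rel}, there is $\tilde f:\cR\to\bR^l$ with
\begin{equation}\label{exact}
p_\theta(u)=p_*(u)e^{\theta\cdot\tilde f(u)}\qquad(u\in\cR,\ \theta\in T).
\end{equation}
The comparability of the entries of a block gives $\tilde f=f+O(1)$ on $\Gamma$.

\step2 Extend these functions by $0$ outside $\cR$. For $\theta\in T$, the rank of $p_\theta$ is at most $D:=d\,|h(\cY^*)|$, where $d$ bounds the number of states. Let $\mathcal Z\supset T$ be the set of all $\theta\in\bR^l$ for which $p_*e^{\theta\cdot\tilde f}$ has rank at most $D$. It is the zero set of one analytic function, namely a sum of the squared minors with sufficiently small positive weights. So it is a countable union of connected analytic submanifolds \cite{BM}, and hence of analytic images of balls, where points are allowed.

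Take one such image meeting $T$ at $\theta_k$, and let $\theta_k+V_k$ be its affine span. Apply Lemma \ref{Lcore} in $V_k$, with $p=p_{\theta_k}$. It gives \eqref{bim} for the projection of $\tilde f$.

\step3 Choose a refined marker $(h',z')$, and put $e'=h'(z')$. Take the graph on $h'(\cY^*)^2$ with edges
\[
(\sigma,\,h'(y)\sigma')\ \xrightarrow{\ y\ }\ (\sigma h'(y),\,\sigma')
\]
of weight $g(\sigma,y,\sigma')$. Along a path with a given label, the first coordinate is determined forward and the second backward. Each $\gamma\in\Gamma'$ labels a loop at $q=(e',e')$, of weight $G(\gamma)$, say. By \eqref{bim}, the projection of $\tilde f(\gamma^j)$ is $jG(\gamma)+O(1)$ as $j\to\infty$. Since $\tilde f(\gamma^j)=jf(\gamma)+O(1)$, the weight $G(\gamma)$ is the projection of $f(\gamma)$.
\end{proof}

\begin{proposition}\label{P2}
Let $f$ be realizable with marker $(h',z')$, and let $b_*$ be a block. There is a finite-state family $\{\hat P_\theta\}$ with the following property. If a block $b$ of a presentation $W$ satisfies $\Lambda_b=\Lambda_{b_*}+\theta\cdot f+\mu|\cdot|$ on the semigroup of some refinement of $(h',z')$ covering $W$, then $P_W=\hat P_\theta$.
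\end{proposition}
\begin{proof}
Let $W^*$ be the presentation of $b_*$. Form its product with the graph, matching edges with equal labels and keeping the entries of $W^*$. Restrict to the strongly connected component of $\hat c=(c_{b_*},q)$. Normalize by the Perron--Frobenius eigenvalue and eigenvector to obtain a $\cY$-indexed transition matrix $\hat W$. Its language is contained in $\cL$.

Let $g$ be the edge weight of the graph. It is path-independent, because the label and the end states determine the path in the graph. For $\gamma\in\Gamma'$ and a constant $\kappa_\theta$,
\[
\hat W_{\theta,\gamma}(\hat c,\hat c)=e^{\kappa_\theta|\gamma|}\,W^*_\gamma(c_{b_*},c_{b_*})\,e^{\theta\cdot f(\gamma)}.
\]
Now \eqref{cmp} and Lemma \ref{Lid} give $P_W=P_{\hat W_\theta}$.
\end{proof}

\section{Classification in general model}\label{s5}
\subsection{Proof of Theorem \ref{T1}}
\step1 We may assume that $\Theta$ contains a basis $\theta_1,\ldots,\theta_l$ of $\bR^l$. Put $\theta_0=0$. Choose presentations $W^\theta$ of the $P_\theta$, and a marker covering $W^{\theta_0},\ldots,W^{\theta_l}$. Let $Z^*_\theta$ denote the maximum of $Z_b$ over the active blocks of $W^\theta$. Choose active blocks $b_j$ of $W^{\theta_j}$ such that the event
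\[
\mathcal E:=\{Z_{b_j}=Z^*_{\theta_j}\hbox{ for }j=0,\ldots,l\}
\]
has positive probability. By \eqref{tie}, we can use the first block of $W^0$ as $b_0$. Define $f$ by $\theta_j\cdot f=\Lambda_{b_j}-\Lambda_{b_0}$.

\step2 Let $\theta=\sum_{j=0}^lt_j\theta_j\in\Theta$ with $\sum_jt_j=1$. Take any refined marker covering $W^\theta$. By \eqref{exp}, the variable $\log P_\theta(Y^n)-\sum_jt_j\log P_{\theta_j}(Y^n)$ is deterministic up to $o_P(\sqrt n)$. Hence $Z_\theta^*-\sum_jt_jZ^*_{\theta_j}$ is almost surely constant. It is a continuous function of $(Z_b)$ vanishing at the origin, and the support of $(Z_b)$ is a linear space. So the constant is $0$.

Therefore, for some active block $b_\theta$ of $W^\theta$, the Gaussian variable $Z_{b_\theta}-\sum_jt_jZ_{b_j}$ vanishes on a part of $\mathcal E$ of positive probability. It then vanishes almost surely. By Lemma \ref{Lclt}(iii), the relation \eqref{rel} holds on the refined semigroup with $b_*=b_0$.

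\step3 Divide $\Theta$ into countably many sets $T$ according to the size and zero pattern of $W^\theta$. One refined marker covers all members of a set $T$, so Proposition \ref{P1} applies to $T$. For each resulting affine subspace, apply Proposition \ref{P2} to the projection of $f$, taking as base block that of a member of $T$ in the subspace. This proves (a).

In case (b), countably many proper affine subspaces cannot cover $\Theta$, since their preimages in the ball have measure zero. So one of the subspaces is $\bR^l$, and $f$ itself is realizable. Apply Proposition \ref{P2} with $b_*=b_0$. Step 2 holds for arbitrary refinements, so $P_\theta=\hat P_\theta$ for every $\theta\in\Theta$. \qed

\subsection{Proof of Theorem \ref{T2}}
Clearly (A2) implies (A1). Under (A1) or (A3), we have $P_\theta=P_{W_\theta}$ with path-independent $g$, by Theorem \ref{T1} in the former case. We use Subsection \ref{s3-2} with $W^0=W$. All $W_\theta$ have the same sets $I_i,J_i$, and we index their blocks by $(\theta,i)$.

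\step1 Put $\beta=\beta_1\cdots\beta_{N(n)}$. Let $G^i_n$ be the $g$-sum along a loop at $c_i$ labeled $z\beta$. Every path labeled $\beta$ starting in $J_i$ has sum $G_n^i+O(1)$. Indeed, we obtain such a loop by prefixing a path labeled $z$ and changing the last $|z|$ steps. Hence $G_n=G_n^1+O_P(1)$ and
\begin{equation}\label{Lth}
L_{\theta,i}(n)=L_{0,i}(n)+\theta\cdot G_n^i-n\phi(\theta)+O_P(1).
\end{equation}
By Lemma \ref{Lclt}(ii), $G_n^i/n$ converges in probability to a constant $m_i$. Let $\cA$ be the set of active indices at $\theta=0$. By \eqref{tie} and Lemma \ref{Lclt}(iii), $L_{0,i}(n)-L_{0,1}(n)=O_P(1)$ for $i\in\cA$.

\step2 Draw a second hidden path $X'$ independently from the conditional law given $Y^n$, and let $G_n'$ be its sum. Given the original chain and its pieces, the event $X'_{|v|}\in J_i$ has probability $\exp(L_{0,i}(n)-L_{0,1}(n)+O_P(1))$. This is $e^{O_P(1)}$ for $i\in\cA$ and tends to $0$ otherwise. On this event, $G_n'=G_n^i+O_P(1)$.

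Since $G_n'$ has the law of $G_n$, we get $m_i=m_1$ for $i\in\cA$. By \eqref{Lth}, the active set remains $\cA$ for small $\theta$, and
\begin{equation}\label{max}
\log\frac{P_\theta(Y^n)}{P_0(Y^n)}=\max_{i\in\cA}\theta\cdot G_n^i-n\phi(\theta)+O_P(1).
\end{equation}
Moreover, $G_n$ is a function of $Y^n$ up to $O_P(1)$ exactly when $G_n-G_n'=O_P(1)$. For the reverse implication, take coordinatewise conditional medians. By the preceding paragraph, this condition is equivalent to
\begin{equation}\label{obs}
G_n^i-G_n^1=O_P(1)\quad\hbox{for all }i\in\cA .
\end{equation}
Thus \eqref{max} shows that (A3) implies (A2).

\step3 Assume (A1). As in the proof of Theorem \ref{T1}, for small $\theta$ we have $Z^*_\theta+Z^*_{-\theta}=2Z_{0,1}$ on the support of $Z$. Add this identity to the same identity at $-Z$. The result is
\[
\big(\max_{i\in\cA}Z_{\theta,i}-\min_{i\in\cA}Z_{\theta,i}\big)+\big(\max_{i\in\cA}Z_{-\theta,i}-\min_{i\in\cA}Z_{-\theta,i}\big)=0.
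\]
So $Z_{\theta,i}=Z_{\theta,1}$ for $i\in\cA$. Lemma \ref{Lclt}(iii) and \eqref{Lth} give $\theta\cdot(G_n^i-G_n^1)=O_P(1)$. Letting $\theta$ run over a basis proves \eqref{obs}, and hence (A3). \qed

\subsection{Proof of Theorem \ref{T3}}
For a finite-state family, record the zero pattern of $W_w$ and the integer parts of $\log W_w(x,x')$ and of the coordinates of $G(x,w,x')$. Each integer takes $O(n)$ values. By \eqref{fs}, this is a short sufficient statistic, so (B2) implies (B1). From now on, assume that $\cM$ has a short sufficient statistic with exponent $K$.

\step1 Divide the chosen presentations into countably many classes by size and zero pattern. Fix one class and a marker. For a finite subset $\mathcal F$ of the class, let $\mathcal V_{\mathcal F}$ be the space of functions on $\Gamma$ spanned by the length and the $\Lambda_b$ of its members. The evaluations at $\gamma\in\Gamma$ span $\mathcal V_{\mathcal F}^*$, so they generate a convex cone with non-empty interior.

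Call a choice of one block for each member of $\mathcal F$ {\it admissible} when, on some non-empty open subcone, every chosen $\Lambda_b$ is the largest among the blocks of its presentation. Admissible choices exist. They remain admissible on subsets of $\mathcal F$, because restriction of functionals is an open map. By Tychonoff's theorem, there is a choice for the whole class that is admissible on every finite subset. Write $\Lambda_W$ for the function chosen for $W$.

\step2 Suppose that the length and the functions $\Lambda_{W^j}-\Lambda_{W^0}$, $1\le j\le r$, are linearly independent. Choose $\gamma_1,\ldots,\gamma_N$ whose evaluations span the dual space for these presentations and generate a cone meeting the open subcone. By taking powers, we may assume that they have equal length.

Consider the words $\gamma_1^{k_1}\cdots\gamma_N^{k_N}$ with $\sum_ik_i=k$. By \eqref{cmp} and \eqref{add}, when $(k_i/k)_i$ lies in a suitable open part of the simplex, the $j$th log-likelihood ratio is
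\[
\sum_ik_i\big(\Lambda_{W^j}(\gamma_i)-\Lambda_{W^0}(\gamma_i)\big)+O(1).
\]
This map to $\bR^r$ has rank $r$ on the hyperplane $\sum_ik_i=k$. So $S_n$ takes at least a constant times $k^r$ values for $n=k|\gamma_1|$, and $r\le K$. Hence the $\Lambda_W$ span a finite-dimensional space $\mathcal V$. This gives \eqref{rel}, and Propositions \ref{P1} and \ref{P2} prove the first assertion.

\step3 In the analytic case, there is only one class. The chosen block has the same index $i$ for a set of $s$ of positive outer measure. Each $\Lambda_{(W^s,i)}(\gamma)$ is analytic in $s$, being the logarithm of a simple eigenvalue. Membership in $\mathcal V$ is expressed by linear equations, each involving finitely many $\gamma$. So $\Lambda_{(W^s,i)}\in\mathcal V$ for all $s$, and \eqref{rel} holds with an analytic map $\theta(s)$. One affine subspace of Proposition \ref{P1} contains $\theta(s)$ on a set of positive measure, and hence for all $s$. Proposition \ref{P2} gives (B2). \qed

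\section{Positive case}\label{s6}
\subsection{Proof of Theorem \ref{T4}}
Let $h$ record only whether a word is empty, and let $z$ be a letter. This marker covers every positive presentation, with one block and $\cR=\cY^*$. Step 2 of the proof of Theorem \ref{T1} and \eqref{exact} give
\[
p_\theta(u)=p_0(u)e^{\theta\cdot\tilde f(u)},\qquad p_\theta(u)=\ell_\theta U_u^\theta r_\theta\asymp e^{-\mu_\theta|u|}P_\theta(u)
\]
for all words $u$. To count the classes, we may assume that $\Theta$ is finite.

\step1 Put $A_y=\bigoplus_\theta U^\theta_y$. Call a non-empty word $a$ {\it regular} when $A_a$ and $A_a^2$ have equal rank. There is $N$ such that every word of length $N$ has a regular factor. This is known \cite{R}, and we recall a proof.

Otherwise, the infinite words with no regular factor form a non-empty subshift, which contains a word in which every factor recurs. Let $s$ be a non-empty factor of this word with $A_s$ of least rank, and let $sts$ be a factor. Write $A_s=BC$ with $B$ injective and $C$ surjective. Minimality makes $CA_tB$ invertible. So $st$ is regular, a contradiction.

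\step2 Fix a regular word $a$ and words $v,w$. Let $M$ be the order of the torsion subgroup of the group generated by the non-zero eigenvalues of $A_a$. The $M$th powers form a free abelian group, on which we fix a homomorphic logarithm. This defines $\nu^k$ for $\nu$ in that group and complex $k$.

Let $\rho_\theta$ and $\Pi_\theta$ be the Perron--Frobenius eigenvalue and projection of $U_a^\theta$, and put $C_\theta=\ell_\theta U_v^\theta\Pi_\theta U_w^\theta r_\theta$. Since $\Pi_\theta$ has rank one, $C_\theta$ is a function of $v$ times a function of $w$. Regularity removes the nilpotent part of $U_a^\theta$. So, for all integers $k\ge0$,
\[
E_\theta(k):=\frac{p_\theta(va^{1+Mk}w)}{C_\theta\rho_\theta^{1+Mk}}=1+\sum_{0<|\nu|<1}Q_{\theta,\nu}(k)\nu^k
\]
with polynomials $Q_{\theta,\nu}$. The right side is an entire function of $k$. It solves a linear differential equation with constant coefficients of order at most $d$. Hence its zeros have multiplicity at most $d-1$.

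\step3 Let $\sum_\theta t_\theta=0$ and $\sum_\theta t_\theta\theta=0$. On the integers $k\geq0$, the sum $\sum_\theta t_\theta\log E_\theta(k)$ is affine in $k$ and tends to $0$, so it vanishes. For large real $k$, expand the logarithms into an absolutely convergent series $\sum_\nu R_\nu(k)\nu^k$ with polynomials $R_\nu$. For each $\varepsilon>0$, only finitely many terms have $|\nu|\ge\varepsilon$, and the others sum to $o(\varepsilon^k)$. A non-zero exponential polynomial with bases of modulus at least $\varepsilon$ is not $o(\varepsilon^k)$ on the integers. So every $R_\nu$ vanishes.

The identity therefore holds for large real $k$. Differentiation and analytic continuation give $\sum_\theta t_\theta E_\theta'/E_\theta=0$. Taking residues, we see that the order of the zero of $E_\theta$ at any $\zeta\in\mathbb C$ is an affine function of $\theta$, with values in $\{0,\ldots,d-1\}$ on $\Theta$.

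\step4 Among these affine functions, for all $a,v,w,\zeta$, choose at most $l$ whose linear parts span all the linear parts. Their values divide $\Theta$ into at most $d^l$ sets. For $\theta,\theta'$ in one set, $E_\theta$ and $E_{\theta'}$ always have the same zeros with multiplicity. By Hadamard's factorization theorem, their ratio is $e^{\alpha+\beta k}$. It tends to $1$ as $k\to+\infty$, so it equals $1$.

Put $q=p_\theta/p_{\theta'}$. Taking $k=0$ shows that $q(vaw)$ is a function of $v$ times a function of $w$. By Step 1, the same holds with any word $s$ of length $N$ in place of $a$. So $q(vsy)/q(vs)$ depends only on $sy$, and $P_\theta,P_{\theta'}$ are window-equivalent.

If $l=1$ and $|\Theta|>d$, two distinct parameters are equivalent. Then $\tilde f$ is a window sum up to $O(1)$, and all members are equivalent. Example \ref{Ex2} proves sharpness. \qed

\subsection{Generic points}
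At a non-singular point, the $d$-state model has $d^2(d_Y-1)$ identifiable parameters \cite{H}. The next corollary shows that, at a generic point, an exponential subfamily can have only $d_Y-1$ of them.

\begin{corollary}
In Theorem \ref{T4}, let $\Theta$ be a neighborhood of $0$. Assume that $P_0$ has a positive $d$-state presentation $W$ whose matrices $W_y$ are invertible and have no common non-trivial invariant subspace. Then $\log(P_\theta/P_0)$ is a linear function of the letter counts up to $O(1)$.
\end{corollary}
\begin{proof}
Theorem \ref{T4}, applied to the line through $\theta$, shows that $P_\theta$ and $P_0$ are window-equivalent. Applying this to powers of a word, we see that the difference of their log spectral radii is the cyclic window sum. By \eqref{lim}, the logarithm of $q(u):=p_\theta(u)/p_0(u)$ is a window sum over $z^Nuz^N$ plus a constant.

So, for $|s|\ge N$, the matrices $(p_\theta(vsw))_{v,w}$ and $(p_0(vsw))_{v,w}$ have equal rank, which is $d$ by assumption. Hence every $U_y^\theta$ is invertible. Also, for $k\geq N$,
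\[
p_\theta(vz^kw)=\alpha(v)\beta(w)\chi^kp_0(vz^kw)
\]
with positive $\alpha,\beta,\chi$. By invertibility, both sides are exponential polynomials with non-zero bases for all $k\ge0$, so they agree at $k=0$. Since $q$ equals $1$ at the empty word, $q(vw)=q(v)q(w)$.
\end{proof}

\section{Examples built from two hidden states}\label{s7}
\begin{example}
The last requirement in (A3) cannot be omitted. Let the hidden state alternate between $1$ and $2$, let the outputs be independent and uniform on $\{-1,1\}$, and let $g(x,y,x')=(-1)^xy$. This generator is path-independent, but the observer knows only $|G_n|$. We have
\[
\log\frac{P_\theta(Y^n)}{P_0(Y^n)}=|\theta||G_n|-n\log\cosh\theta+O(1).
\]
This is even in $\theta$ and fluctuates on the scale $\sqrt n$. So \eqref{exp} fails on every neighborhood of $0$.
\end{example}

\begin{example}\label{Ex2}
Take positive $2\times2$ matrices $M_y$, including
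\[
M_a=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad M_b=\begin{pmatrix}1&1\\1&2\end{pmatrix}.
\]
For $k=0,\ldots,d-1$, their $k$th symmetric powers are positive matrices of size $k+1$. After normalization, they present processes with $P_k(w)\asymp e^{-\kappa_k|w|}\|M_w\|^k$. So \eqref{exp} holds on $\Theta=\{0,\ldots,d-1\}$ with $F_n(w)=\log\|M_w\|$.

If two of these processes were window-equivalent, the log spectral radius of $M_w$ would be a cyclic window sum. Then $M_a^nM_b$ would have largest eigenvalue $C3^n$ for large $n$. Its determinant is $3^n$, so its trace would be $C3^n+1/C$. The trace is in fact $\frac52\cdot3^n+\frac12$, a contradiction. Thus the $d$ processes are pairwise inequivalent.
\end{example}

\section{Conclusion}
We have shown that every asymptotically exponential family of hidden Markov processes, flat or analytically curved, comes from a path-independent generator on one finite hidden system. The same generators describe exactly the analytic models with short sufficient statistics. For positive presentations, the statistic reduces to a window sum, and $d+1$ points on a line suffice to force this.

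Several problems remain. We do not know whether a finite bound as in Theorem \ref{T4} holds without positivity, with finite-state families in place of window-equivalence classes. Our construction also gives no explicit bound on the size of the common hidden system. Finally, it relies on a finite alphabet, so continuous observations need a different argument.

\appendix
\section{Proof of Lemma \ref{Lclt}}\label{A1}
\step1 The lengths $|v|$ and $|v'|$ are $O_P(1)$, the latter because $\Pr(|v'|=j)\le\Pr(|\beta_1|>j)$. There are words $u,u'$ with $zuv,\,zv'u'z\in\cL$. By Lemma \ref{Lblock}, $\pi W_v$ therefore has support $\bigcup_bJ_b$, and $\one_{J_b}W_{v'}\ne0$ for every $b$.

A piece $\beta$ ends with $z$ and satisfies $h(z\beta)=e$. So $W_\beta$ maps the positive row vectors on $J_b$ to non-zero vectors in the cone generated by the rows of $W_z$ indexed by $I_b$. The entries on $J_b$ of a vector in this cone are uniformly comparable. Hence the paths lying in $J_b$ at time $|v|$ contribute $\exp(L_b(n)+O_P(1))$ to $P_W(Y^n)$. This proves the first part of (i).

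Write $Y^n=vw$. The same argument gives
\begin{equation}\label{intr}
L_b(n)=\log\one_{J_b}W_w\one+O_P(1).
\end{equation}
Given $v$, the word $w$ has the output law $P_c$ of $W^0$ started at $c$, and $P_c(w)\le\one_{J_{b_0}}W^0_w\one$. For a block $b$ of $W^0$, the ratio $\one_{J_b}W^0_w\one/P_c(w)$ has mean at most $|J_b|$. Markov's inequality proves the second part of (i).

\step2 Extend the pieces to a two-sided independent sequence, with natural filtration $\mathcal F_t$. The cone in Step 1 has finite diameter in Hilbert's projective metric. By Birkhoff's theorem \cite{Bi}, every piece therefore contracts this metric by a fixed factor $\kappa<1$. Let $x_t$ be the limit of the normalized vectors $\one_{J_b}W_{\beta_{-j}\cdots\beta_t}$ as $j\to\infty$, and put $\xi_t=\log(x_{t-1}W_{\beta_t}\one)$. Then $|\xi_t|\le C|\beta_t|$. Changing the pieces before time $t-j$ changes $\xi_t$ by at most $C\kappa^j$, and
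\[
\log\one_{J_b}W_{\beta_1\cdots\beta_N}\one=\sum_{t=1}^N\xi_t+O(1).
\]
Put $\lambda_b=\mathbb E\xi_1/\mathbb E|\beta_1|$ and $\eta_t=\xi_t-\lambda_b|\beta_t|$. We use Gordin's decomposition \cite{Go}. Replacing the past by an independent copy shows that $\chi_t:=\sum_{j>t}\mathbb E[\eta_j\mid\mathcal F_t]$ is bounded. The variables $D_{b,t}:=\eta_t+\chi_t-\chi_{t-1}$ are stationary ergodic square-integrable martingale differences, and
\begin{equation}\label{mart}
\log\one_{J_b}W_{\beta_1\cdots\beta_N}\one-\lambda_b|\beta_1\cdots\beta_N|=\sum_{t=1}^ND_{b,t}+O(1)
\end{equation}
with a deterministic bound on the error.

\step3 The rescaled partial sums of such differences converge to Brownian motion \cite[Theorem 18.3]{Bil}. The joint statement follows by taking linear combinations. Since $N(n)/n\to1/\mathbb E|\beta_1|$, we obtain (ii) with covariance $\mathbb E[D_{b,1}D_{b',1}]/\mathbb E|\beta_1|$. By \eqref{intr}, the limit depends only on $c$, the presentations and the sets $J_b$. So it is unchanged by refinement.

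If $\sum_bt_bZ_b=0$, then $\sum_bt_bD_{b,t}=0$ almost surely. So the corresponding combination of the left sides of \eqref{mart} is bounded over all possible sequences of pieces. This gives the first part of (iii). For the second, take $\beta_1=\cdots=\beta_N=\gamma$, divide by $N$, and let $N\to\infty$. \qed

\section{Proof of Lemma \ref{Lunit}}\label{A2}
\step1 We recall a classical fact. Let $\varphi_1,\ldots,\varphi_r$ be rational functions on an irreducible complex algebraic curve whose pairwise differences are non-constant. Then the $e^{\varphi_i}$ are linearly independent over the rational functions. Indeed, divide a shortest relation by its first term and differentiate. The resulting relation is shorter, hence trivial. So $e^{\varphi_i-\varphi_j}$ is rational for some $i\ne j$, which is impossible at a pole of $\varphi_i-\varphi_j$ on the smooth compactification.

\step2 A vanishing sum has a minimal vanishing subsum, which has at least two terms. There are finitely many index sets. So it suffices to treat relations in which no non-empty proper subsum vanishes identically, normalized by $t_1=1$ and $\delta_1=0$. Let $\Xi$ be the set of complex $(t,\delta)$ giving such a relation. Since $\theta(s_0)=0$, the Taylor coefficients at $s_0$ of each subsum are polynomials in $(t,\delta)$. Hence $\Xi$ is locally closed in the Zariski topology.

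Suppose that $\delta$ takes infinitely many values on $\Xi$. Then it is non-constant on some irreducible curve in $\Xi$. Let $J$ be the set of $j$ for which $\delta_j$ is constant on this curve. It is a proper subset containing $1$. The image of $\theta$ spans $\bR^l$. So, for a dense set of $s$, the function $\theta(s)\cdot\delta_j$ is non-constant on the curve for every $j\notin J$.

For such $s$, group the terms according to their exponents modulo constants. Step 1 shows that the subsum over $J$ vanishes on the curve. By continuity, it vanishes for all $s$, contrary to the definition of $\Xi$. Thus $\delta$ takes finitely many values, which gives $\Delta$. \qed

\begin{thebibliography}{99}
\bibitem{AHJ} M. Allahbakhshi, S. Hong and U. Jung, Structure of transition classes for factor codes on shifts of finite type, {\it Ergodic Theory Dynam. Systems} 35 (2015).
\bibitem{AQ} M. Allahbakhshi and A. Quas, Class degree and relative maximal entropy, {\it Trans. Amer. Math. Soc.} 365 (2013).
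\bibitem{BS} J. Bell and D. Smertnig, Noncommutative rational P\'olya series, {\it Selecta Math.} 27 (2021); arXiv:1906.07271.
\bibitem{BM} E. Bierstone and P. Milman, Semianalytic and subanalytic sets, {\it Publ. Math. IH\'ES} 67 (1988).
\bibitem{Bil} P. Billingsley, {\it Convergence of Probability Measures}, 2nd ed., Wiley (1999).
\bibitem{Bi} G. Birkhoff, Extensions of Jentzsch's theorem, {\it Trans. Amer. Math. Soc.} 85 (1957).
\bibitem{Go} M. I. Gordin, The central limit theorem for stationary processes, {\it Soviet Math. Dokl.} 10 (1969).
\bibitem{H} M. Hayashi, Local equivalence problem in hidden Markov model, arXiv:1803.11332 (2018).
\bibitem{HW} M. Hayashi and S. Watanabe, Information geometry approach to parameter estimation in Markov chains, {\it Ann. Statist.} 44 (2016).
\bibitem{IAK} H. Ito, S. Amari and K. Kobayashi, Identifiability of hidden Markov information sources and their minimum degrees of freedom, {\it IEEE Trans. Inform. Theory} 38 (1992).
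\bibitem{M} I. D. Morris, Ergodic properties of matrix equilibrium states, {\it Ergodic Theory Dynam. Systems} 38 (2018); arXiv:1603.01744.
\bibitem{N} H. Nagaoka, The exponential family of Markov chains and its information geometry, arXiv:1701.06119.
\bibitem{NK} K. Nakagawa and F. Kanaya, On the converse theorem in statistical hypothesis testing for Markov chains, {\it IEEE Trans. Inform. Theory} 39 (1993).
\bibitem{R} C. Reutenauer, An Ogden-like iteration lemma for rational power series, {\it Acta Inform.} 13 (1980).
\bibitem{RS} C. Reutenauer and M.-P. Sch\"utzenberger, Minimization of rational word functions, {\it SIAM J. Comput.} 20 (1991).
\bibitem{Sh} C. R. Shalizi, Statistical inference for Markov and hidden Markov models, online notebook, bactra.org/notebooks/inference-markov.html.
\bibitem{TN} J. Takeuchi and H. Nagaoka, On asymptotic exponential family of Markov sources and exponential family of Markov kernels, preprint (2017).
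\end{thebibliography}
\end{document}
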